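# DESCENT ALONG THE COORDINATE AXES FOR QUASICONVEX AND LIPSCHITZ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study descent by changing one coordinate at a time, for functions that need be neither smooth nor convex. Let $f:\mathbb R^n\to\mathbb R$ be continuous and essentially quasiconvex, and suppose that two of its non-minimal sublevel sets lie between concentric balls whose radii have ratio $\kappa$. We prove that from all but a fraction $\eta$ of the larger set there is a strictly descending coordinate path into the smaller one with $O_n(\kappa\log(2\kappa/\eta))$ moves. Nothing else about $f$ enters the bound, and for fixed $n$ the order $\kappa\log(1/\eta)$ is necessary. For all but a fraction $\eta$ of the orthonormal bases, the bound is polynomial in $n$.

For an arbitrary locally Lipschitz function we give a monotone randomized coordinate method which only compares function values. From a random start it almost surely has a Clarke stationary cluster point, provided that its iterates stay bounded. For Lipschitz functions bounded below it reaches approximate Goldstein stationarity, with high probability, in polynomially many moves. All bounds count moves, not function evaluations.

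## 1. Introduction

This paper concerns the directions that a descent method needs when the objective is nonsmooth and nonconvex. Xu, Rubinov and Glover [17], building on the lower subdifferential of Plastria [14], proposed a descent method for quasiconvex functions with two phases. The first finds a Clarke stationary point. The second uses strict lower subgradients to leave that point if it is not a minimizer. Both phases construct their directions from sets of subgradients, and the convergence theorem assumes that the Clarke stationary points are locally finite in number.

Such constructions are used because fixed directions can fail. Coordinate descent with exact line search may stop at a nonoptimal point of a nonsmooth convex function [16]. Its convergence theory therefore requires the nonsmooth part of the objective to be separable [15], or the nonseparable part to be smooth [3]. Coordinate subgradient methods avoid this restriction by giving up descent [5]. Direct search methods reach Clarke stationary points by using a dense set of directions [1], and recent descent methods with complexity bounds also vary their directions [9, 13]. For quasiconvex functions, Daniilidis, Drusvyatskiy and Lewis [6] constructed descent curves that pass all non-minimizing critical points. These curves follow the normals to the sublevel sets.

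Here we show that, from almost every starting point, the coordinate axes suffice both to reach Clarke stationary points and, in the quasiconvex case, to pass them.

Our first result, Theorem 3.1, applies to every continuous essentially quasiconvex $f:\mathbb R^n\to\mathbb R$ with bounded sublevel sets. This includes the strictly lower subdifferentiable functions of [17] that are finite, continuous and have bounded sublevel sets. It bounds the length of a strictly descending coordinate path in terms of the dimension, the ratio of two radii and the fraction of starting points excluded. No Lipschitz constant, lower bound on slopes or condition on stationary points is needed. The dependence on $n$ is factorial. Theorem 4.1 makes it polynomial for most orthonormal bases, and we do not know whether this is possible for every basis. These are existence theorems: the paths steer towards a given point of the target set.

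Our second result is an algorithm for locally Lipschitz functions with no convexity of any kind. It samples several improving points along a random coordinate and moves to the worst of them. Almost surely, if the iterates are bounded, they concentrate on the Clarke stationary set (Theorem 5.1). For Lipschitz functions bounded below, the number of moves needed for $(\delta,\varepsilon)$-stationarity has leading term of order $n^{5/2}\delta^{-1}\varepsilon^{-3}$ (Theorem 5.2). The methods of [10, 19] have the same dependence on $\delta$ and $\varepsilon$ and a better dependence on $n$, and their bounds count oracle calls, but they move in arbitrary directions.

Several ingredients have earlier sources. Jumping to the far end of a chord is overrelaxation, as used in sampling [12]. Moving to one random improving point is Improving Hit-and-Run [18], and a preference for small improvements appears in the reluctant dynamics of spin systems [2]. Section 4 adapts a covering argument of Ewald, Larman and Rogers [7] from one convex body to a nested family.

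Section 2 collects basic properties and gives the lower bound. Section 3 constructs descent paths for quasiconvex functions, and Section 4 treats the dependence on the dimension. The descent method for Lipschitz functions is in Section 5.

## 2. Coordinate descent - basic properties

Throughout, $n\ge2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B(z,r)$ for a closed ball. Lebesgue measure in the relevant dimension is $|\cdot|$, and $\mathcal H^k$ is Hausdorff measure. Coordinates refer to an orthonormal basis $e_1,\dots,e_n$, and $\pi_i$ is the orthogonal projection along $e_i$. The letter $C$ and the constants in $O(\cdot)$ are absolute.

A *move* changes one coordinate. A *descent path* is a sequence of moves each of which strictly decreases $f$.

A quasiconvex function is *essentially quasiconvex* if all its local minimizers are global. Strictly lower subdifferentiable functions have this property [17, Proposition 2.5]. In Sections 2–4, $f:\mathbb R^n\to\mathbb R$ is continuous and essentially quasiconvex, and $K_t=\{f\le t\}$. Given a target level $a>\inf f$, let $G_N$ be the set of points from which a descent path of at most $N$ moves leads into $\{f<a\}$.

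**PROPOSITION 2.1.** *Let $t\ge a$.*

(a) *The interior of $K_t$ is $\{f<t\}$, and its boundary is $\{f=t\}$.*

(b) *Each $G_N$ is open.*

(c) *If $f(x)=t$ and a coordinate line through $x$ meets both $\operatorname{int}K_t$ and $K_t\cap G_N$, then $x\in G_{N+1}$.*

PROOF. No point with $f=t$ is a local minimizer. Hence $K_t$ is the closure of the open convex set $\{f<t\}$, which gives (a). Small translations of a descent path preserve all strict inequalities, which gives (b). In (c), the interior points of $K_t$ are dense in its intersection with the line. By (b), one of them lies in $G_N$. ∎

We shall use three standard facts. Let $K\subset\mathbb R^k$, $k\ge2$, be a convex body. At $\mathcal H^{k-1}$-almost every boundary point $x$ it has a unique outer unit normal $v=v(x)$. If $v_i\ne0$, the line $x+\mathbb Re_i$ meets the interior of $K$ and contains a second boundary point $\sigma_i(x)$.

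(F1) By the area formula, $\pi_i$ carries the measure $|v_i|\,d\mathcal H^{k-1}$ on each of $\{v_i>0\}$ and $\{v_i<0\}$ to Lebesgue measure on $\pi_iK$. Thus $\sigma_i$ preserves this measure and almost everywhere reverses the sign of $v_i$.

(F2) By the coarea formula, for Borel sets $E\subset\operatorname{bd}K$,
$$\int_E(1-v_i^2)^{1/2}\,d\mathcal H^{k-1}=\int\mathcal H^{k-2}(E\cap\{x_i=s\})\,ds .$$

(F3) The Loomis–Whitney inequality [11] states that $|D|^{k-1}\le\prod_i|\pi_iD|$ for bounded Borel sets $D\subset\mathbb R^k$.

The next example shows that some starting points have to be excluded.

**PROPOSITION 2.2.** *Let $0<\varepsilon\le1/2$, $a=1/2$ and*
$$f(x)=|x_1-x_2|+\varepsilon|x_1+x_2|+\sum_{i\ge3}|x_i|.$$
*Then $|K_1\setminus G_N|\ge c_ne^{-3\varepsilon N}|K_1|$ for all $N$, where $c_n>0$ depends only on $n$.*

PROOF. Put $u=|x_1-x_2|$, $s=\varepsilon|x_1+x_2|$ and $\lambda=(1+\varepsilon)/(1-\varepsilon)\le e^{3\varepsilon}$. Only moves in the first two coordinates change $(u,s)$. If such a move leads to $(u',s')$, its length is at most $u+u'$. Descent therefore gives
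$$u'-u\le s-s'\le\varepsilon(u+u').$$
Hence $u'\le\lambda u$ and $s-s'\le(\lambda-1)u$. In $N$ moves, $s$ falls by at most $\lambda^N$ times the initial value of $u$. So the points with $3/4\le s\le7/8$, $u\le\lambda^{-N}/16$ and $\sum_{i\ge3}|x_i|\le1/16$ lie in $K_1\setminus G_N$. They occupy a fraction $c_n\lambda^{-N}$ of $K_1$. ∎

## 3. Descent paths for quasiconvex functions

**ASSUMPTION 3.1.** *The function $f:\mathbb R^n\to\mathbb R$ is continuous and essentially quasiconvex, $a<b$, and for some $z$ and $0<r<R$,*
$$B(z,r)\subset\{f<a\},\qquad S:=K_b\subset B(z,R).$$

Put $\kappa=R/r$. For $0<\eta<1$ put
$$\Lambda=n\log(2n\kappa)+\log(1/\eta).$$

**THEOREM 3.1.** *Under Assumption 3.1, for every orthonormal basis,*
$$|S\setminus G_N|\le\eta|S|\qquad\text{whenever}\qquad N\ge C\,(n+1)!\,\kappa\Lambda .$$

The function in Proposition 2.2 satisfies Assumption 3.1 with $b=1$, $r=1/(4\sqrt n)$ and $R=1/\varepsilon$. Thus $N\ge\kappa\log(c_n/\eta)/(12\sqrt n)$ is necessary.

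The proof is an induction over coordinate slices. By translating and scaling, assume that $z=0$, $R=1$ and $r=1/\kappa$. Put
$$h=\frac r{2\sqrt n},\qquad\Gamma=10n^2\kappa^2(2/h)^n .$$
Note that $|S|\ge h^n$ and $\log\Gamma=O(\Lambda)$.

A *$k$-slice* is a set
$$F=\{x:x_j=c_j\text{ for }j\notin I\},$$
where $I$ consists of $k$ *free* indices and all $|c_j|\le h$. Its *centre* $c$ is the point of $F$ whose free coordinates vanish. Since $\|c\|\le r/2$, we have $B(c,r/2)\subset\{f<a\}$. For $t\in[a,b]$, it follows that $K_t\cap F$ is a convex body in $F$, contained in $B(c,1)$, with relative boundary $F\cap\{f=t\}$.

Taking suprema over all $k$-slices $F$, all $t\in[a,b]$ and all free indices $i$, define
$$\begin{aligned}
\alpha_k(N)&=\sup\,|(F\cap S)\setminus G_N|,\\
\beta_k(N)&=\sup\,\mathcal H^{k-1}\big((F\cap\{f=t\})\setminus G_N\big),\\
\gamma_k(N)&=\sup\,\mathcal H^{k-1}\big\{y\in F:\ y_i=0,\ \ y+[-h,h]e_i\subset S\setminus G_N\big\}.
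\end{aligned}$$
These quantities are nonincreasing in $N$. In a $1$-slice one move reaches the centre, so $\alpha_1(1)=\beta_1(1)=0$.

Three lemmas relate them.

**LEMMA 3.1.** *Let $F$ be a $k$-slice and let $t\in[a,b]$.*

(a) *If $k\ge2$ and $i$ is free, then*
$$\mathcal H^{k-1}\{x\in F\setminus G_N:\ f(x)=t,\ |x_i|\le h\}\le2\beta_{k-1}(N).$$

(b) *The points $y\in(F\cap S)\setminus G_{N+1}$ such that $f(y)>t$ and $y+\mathbb Re_i$ meets $K_t$ for some free $i$ form a set of $k$-dimensional measure at most $2n\beta_k(N)$.*

PROOF. (a) Let $x$ belong to the set, and let $v$ be an outer unit normal to $K_t\cap F$ in $F$ at $x$. The point $c'=c+x_ie_i$ is the centre of a $(k-1)$-slice, so $\langle v,x-c'\rangle\ge r/2$. The vector $x-c'$ is orthogonal to $e_i$ and has norm at most $1$. Hence $(1-v_i^2)^{1/2}\ge r/2$. By (F2), the measure is at most $(2/r)\,2h\,\beta_{k-1}(N)\le2\beta_{k-1}(N)$.

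(b) The line contains a point with $f=t$. That point is not in $G_N$, since $y\notin G_{N+1}$. For each $i$, the lines concerned therefore project to a set of measure at most $\beta_k(N)$. Each of them meets $S$ in length at most $2$. ∎

The next lemma describes descent close to a fixed level set. We repeatedly cross a chord that takes one coordinate towards zero, giving coordinate $i$ the weight $\max(x_iv_i,0)$. The total weight leaving a boundary point exceeds the total weight entering it, so few points can remain on the level set for long.

**LEMMA 3.2.** *For $k\ge2$ and all integers $N,M\ge0$,*
$$\beta_k(N+M)\le\Gamma\big(e^{-M/(2\kappa)}+\beta_{k-1}(N)+\gamma_k(N)\big).$$

PROOF. Fix $F$ and $t$. Let $\Sigma=F\cap\{f=t\}$, with outer unit normal $v$ in $F$. Let $Z$ be the set of $x\in\Sigma$ with $|x_i|\le h$ for some $i\in I$. By Lemma 3.1(a),
$$\mathcal H^{k-1}(Z\setminus G_N)\le2n\beta_{k-1}(N).\tag{1}$$

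Put $A^\pm(x)=\sum_{i\in I}\max(\pm x_iv_i,0)$. Then $A^+\le1$ and $A^+-A^-=\langle v,x-c\rangle\ge r/2$. Therefore
$$A^+\ge r/2,\qquad A^-\le(1-r/2)A^+.\tag{2}$$
On $\Sigma\setminus Z$ let $w(x)=\prod_{j\in I}|x_j|^{-1}$, so that $1\le w\le h^{-n}$. Define
$$E_M=\Sigma\setminus(Z\cup G_{N+M}),\qquad u_M=\int_{E_M}A^+w\,d\mathcal H^{k-1}.$$

For $i\in I$, let $\mu_i$ be the measure $|x_iv_i|\,w\,d\mathcal H^{k-1}$ on $\Sigma\setminus Z$. Its density with respect to $|v_i|\,d\mathcal H^{k-1}$ is at most $h^{-n}$ and does not involve $x_i$. By (F1), $\sigma_i$ preserves $\mu_i$ wherever both ends of the chord lie outside $Z$.

Take $x\in E_{M+1}$ with $x_iv_i>0$. By Proposition 2.1(c), the chord from $x$ to $\sigma_i(x)$ misses $G_{N+M}$. There are three cases.

1. The point $\sigma_i(x)$ lies in $Z$. By (1) and (F1), such $x$ have $\mu_i$-measure at most $2nh^{-n}\beta_{k-1}(N)$.
2. It lies outside $Z$, and its $i$th coordinate has the opposite sign to $x_i$. Then the chord contains $\pi_ix+[-h,h]e_i$. Such $x$ have $\mu_i$-measure at most $2h^{-n}\gamma_k(N)$.
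3. It lies outside $Z$, and its $i$th coordinate has the same sign as $x_i$. Apart from a null set, $\sigma_i(x)$ then belongs to $E_M\cap\{x_iv_i<0\}$. Such $x$ have measure at most $\mu_i(E_M\cap\{x_iv_i<0\})$.

Summing over $i$ and using (2), we obtain
$$u_{M+1}\le(1-r/2)u_M+2n^2h^{-n}\big(\beta_{k-1}(N)+\gamma_k(N)\big).$$
The surface area of $K_t\cap F$ is at most that of a $k$-cube of side $2$, so $u_0\le n(2/h)^n$. Iteration gives
$$u_M\le n(2/h)^ne^{-M/(2\kappa)}+4\kappa n^2h^{-n}\big(\beta_{k-1}(N)+\gamma_k(N)\big).$$
Finally, $\mathcal H^{k-1}(E_M)\le2\kappa u_M$ by (2). Adding (1) proves the lemma. ∎

We cannot integrate this estimate over the levels, because the gradient of $f$ may vanish on a set of positive measure. Instead we spend one move to reach a finite family of level sets.

**LEMMA 3.3.** *If $k\ge2$, then for every positive integer $p$,*
$$\alpha_k(N+1)\le2^kp^{-1/k}+2np\,\beta_k(N).$$

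PROOF. Fix a $k$-slice $F$. Its level sets are null, so $t\mapsto|K_t\cap F|$ is continuous on $[a,b]$. Choose $a=t_0\le\dots\le t_p=b$ so that the bodies $C_j=K_{t_j}\cap F$ satisfy $|C_j\setminus C_{j-1}|\le2^k/p$. Almost every point of $(F\cap S)\setminus G_{N+1}$ lies in one of these shells.

Let $D_j$ consist of the $y\in C_j$ for which none of the lines $y+\mathbb Re_i$, $i\in I$, meets $C_{j-1}$. By Lemma 3.1(b), the part of $(F\cap S)\setminus G_{N+1}$ outside $\bigcup_jD_j$ has measure at most $2np\,\beta_k(N)$.

We have $\pi_iD_j\subset\pi_iC_j\setminus\pi_iC_{j-1}$, so for fixed $i$ these projections are disjoint. By (F3) and the arithmetic–geometric mean inequality,
$$\sum_j|D_j|^{(k-1)/k}\le\frac1k\sum_{i\in I}\sum_j|\pi_iD_j|\le2^{k-1}.$$
Since $|D_j|^{1/k}\le2p^{-1/k}$, it follows that $\sum_j|D_j|\le2^kp^{-1/k}$. ∎

PROOF OF THE THEOREM. Let $k\ge2$, and suppose that $\alpha_{k-1}(N)$ and $\beta_{k-1}(N)$ are at most $\varepsilon\in(0,1]$. By definition, $\gamma_k(N)\le\alpha_{k-1}(N)$. With $M=\lceil2\kappa\log(1/\varepsilon)\rceil$, Lemma 3.2 gives $\beta_k(N+M)\le3\Gamma\varepsilon$. Lemma 3.3 with $p=\lceil\varepsilon^{-k/(k+1)}\rceil$ then gives
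$$\max\{\alpha_k(N+M+1),\,\beta_k(N+M+1)\}\le13n\Gamma\,\varepsilon^{1/(k+1)}.\tag{3}$$

Put $g=\log(13n\Gamma)$, and define
$$\lambda_n=\log\frac1{\eta h^n},\qquad\lambda_{k-1}=(k+1)(\lambda_k+g)\quad(k=n,\dots,2).$$
By (3) and induction, $\alpha_k(N_k)$ and $\beta_k(N_k)$ are at most $e^{-\lambda_k}$, where $N_1=1$ and $N_k\le N_{k-1}+2\kappa\lambda_{k-1}+2$.

Now $\lambda_{k-1}+2g\le(k+1)(\lambda_k+2g)$ and $\lambda_{k-1}\ge3\lambda_k$. Hence
$$\sum_k\lambda_k\le2\lambda_1\le(n+1)!\,(\lambda_n+2g)=O((n+1)!\,\Lambda).$$
Thus $N_n=O((n+1)!\,\kappa\Lambda)$, and $|S\setminus G_{N_n}|=\alpha_n(N_n)\le\eta h^n\le\eta|S|$. ∎

**COROLLARY 3.1.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and essentially quasiconvex, with bounded sublevel sets. From almost every point there is a descent path, finite or infinite, along which $f$ reaches or tends to its minimum.*

PROOF. Apply Theorem 3.1 to countably many $a$, $b$ and $\eta$. This shows that the Borel set $G$ of points from which every level above the minimum can be passed has full measure.

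Let $G^*$ consist of the $x\in G$ such that, for every index set $I$, almost every point of $x+\operatorname{span}\{e_i:i\in I\}$ belongs to $G$. By Fubini's theorem, $G^*$ has full measure in $\mathbb R^n$, and also in each of these affine subspaces when $x\in G^*$. The step lengths of a finite descent path can be varied slightly. Hence a path from $x\in G^*$ into $\{f<a\}$ can be made to end in $G^*$. Concatenate such paths as $a\downarrow\min f$. ∎

Finiteness of $f$ cannot be dropped. Let $f=x_1+x_2$ on the triangle with vertices $(0,0)$, $(0,1)$, $(1,-2)$, and $f=+\infty$ elsewhere. No descent move increases $x_1$. A path starting in the triangle with $x_1<1/2$ therefore keeps $f>-1/2$, although the minimum is $-1$.

## 4. Polynomial bounds for most bases

The factorial in Theorem 3.1 comes from using Lemma 3.3 in every dimension. For most bases it is needed only once.

**THEOREM 4.1.** *Under Assumption 3.1, for each $\eta\in(0,1)$ there is a set $\mathcal E$ of unit vectors, of normalized spherical measure at most $\eta/n$, such that for every orthonormal basis with no vector in $\mathcal E$,*
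$$|S\setminus G_N|\le\eta|S|\qquad\text{whenever}\qquad N\ge Cn^3\kappa\Lambda .$$
*A uniformly random orthonormal basis has this property with probability at least $1-\eta$.*

Keep the normalization of Section 3, and put
$$\tau=\frac\eta n\Big(\frac h{10}\Big)^{5n},\qquad p=\lceil(h\tau)^{-n}\rceil .$$
Then $\log p=O(n\Lambda)$. Choose $a=t_0<\dots<t_p=b$ so that the bodies $C_j=K_{t_j}\subset\mathbb R^n$ satisfy $|C_j\setminus C_{j-1}|\le2^n/p$. We claim that
$$(1-\tau)C_j\subset C_{j-1}.\tag{4}$$
Indeed, for $y\in C_j$ the ball $B((1-\tau)y,\tau r)$ lies in $C_j$. If its centre were outside $C_{j-1}$, at least half of it would be outside too. Half its volume is at least $(4h\tau)^n/2>2^n/p$, a contradiction.

Call $y\in C_j$ *$\rho$-sharp for $C_j$* if there are unit vectors $u,u'$ with $\|u-u'\|\ge h$ and
$$\langle u,x-y\rangle\le\rho,\qquad\langle u',x-y\rangle\le\rho\qquad\text{for all }x\in C_j.$$
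Let $\mathcal E$ be the set of unit vectors $d$ such that $y\pm hd\in C_j$ for some $j$ and some $y$ which is $\tau$-sharp for $C_j$. This set is compact and does not depend on the basis.

**LEMMA 4.1.** *The set $W$ of points that are $3\tau$-sharp for some $C_j$ satisfies*
$$|W|\le2^n(17/h)^{2n}\,12\tau/h .$$

PROOF. Take an $h/8$-net of the unit sphere with at most $(17/h)^n$ elements. For elements $q,q'$ of the net, let $W_{q,q'}$ consist of the points of $W$ for which $u,u'$ can be taken within $h/8$ of $q,q'$. These compact sets cover $W$.

If $W_{q,q'}$ is nonempty, then $\|q-q'\|\ge3h/4$. With $e=(q-q')/\|q-q'\|$, all the corresponding pairs satisfy $\langle u,e\rangle\ge h/4$ and $\langle u',e\rangle\le-h/4$.

Consider two points $y$ and $y+se$ of $W_{q,q'}$, named so that $y$ is the one with the larger index $j$. Both lie in $C_j$, and the two inequalities at $y$ give $|s|\le12\tau/h$. By Fubini's theorem, $|W_{q,q'}|\le2^{n-1}\,12\tau/h$. Sum over the pairs. ∎

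**LEMMA 4.2.** *The normalized spherical measure of $\mathcal E$ is at most $\eta/n$.*

PROOF. As in [7], we use Macbeath regions. For $y\in C_j$, let
$$Q_j(y)=(C_j-y)\cap(y-C_j).$$
This is a symmetric convex set, increasing with $j$. If $w=y+q_0/2$ with $q_0\in Q_j(y)$, then
$$\tfrac12Q_j(y)\subset Q_j(w)\subset\tfrac32Q_j(y).\tag{5}$$
The first inclusion follows from $w\pm q/2=y+(q_0\pm q)/2$. The second follows from $y=\frac23w+\frac13(y-q_0)$.

For each $y$ that is $\tau$-sharp for $C_j$, put $\hat y=(1-\tau)y$, and call $U=\hat y+\frac12Q_j(\hat y)$ a region of index $j$. By convexity,
$$Q_j(\hat y)\supset(1-\tau)Q_j(y)+B(0,\tau r).\tag{6}$$
The point $\hat y$ is $2\tau$-sharp with the same vectors $u,u'$. Hence $|\langle u,q\rangle|$ and $|\langle u',q\rangle|$ are at most $2\tau$ on $Q_j(\hat y)$, and so $U\subset W$.

Select regions in order of decreasing index. At each index, take a maximal family disjoint from one another and from all regions already selected. By (6), only finitely many are selected. Every region, say with centre $\hat y'$ and index $j'$, meets a selected region with centre $\hat y$ and index $j\ge j'$. If $w$ is a common point, (5) gives
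$$Q_{j'}(\hat y')\subset2Q_{j'}(w)\subset2Q_j(w)\subset3Q_j(\hat y).$$

By (6), the selected sets $3Q_j(\hat y)$ therefore cover $\{sd:d\in\mathcal E,\ 0\le s\le h/2\}$. Their total volume is at most $6^n|W|$. Since $|B(0,h/2)|\ge(h^2/2)^n$, Lemma 4.1 bounds the normalized measure of $\mathcal E$ by
$$(12/h^2)^n|W|\le(10/h)^{5n}\tau=\eta/n.\qquad∎$$

**LEMMA 4.3.** *If no basis vector belongs to $\mathcal E$, then for $k\ge2$,*
$$\gamma_k(N+1)\le4np\,\beta_{k-1}(N).$$

PROOF. Fix a $k$-slice $F$ and a free index $i$. Let $F'=F\cap\{y_i=0\}$, with centre $c$ and free indices $I'$. Consider the $y\in F'$ for which the segment $y+[-h,h]e_i$ lies in $S\setminus G_{N+1}$.

By Lemma 3.1(a), those $y$ whose segment meets one of the level sets $\{f=t_j\}$ have measure at most $2(p+1)\beta_{k-1}(N)$.

Every other segment lies in a single shell $\{t_{j-1}<f<t_j\}$. We claim that $y+\mathbb Re_l$ then meets $C_{j-1}$ for some $l\in I'$. Otherwise, separation gives for each $l\in I'$ a unit vector $u^l\perp e_l$ with
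$$\langle u^l,y\rangle\ge\max_{x\in C_{j-1}}\langle u^l,x\rangle\ge r.$$
By (4), $\langle u^l,x-y\rangle\le\tau$ on $C_j$.

Fix $l\in I'$. We have $\langle u^l,y-c\rangle\ge r/2$, while $y-c$ is supported on $I'$ and has norm at most $1$. Hence $|\langle u^l,e_{l'}\rangle|\ge h$ for some $l'\in I'$, and so $\|u^l-u^{l'}\|\ge h$. Thus $y$ is $\tau$-sharp for $C_j$. This puts $e_i$ in $\mathcal E$, a contradiction.

By the claim and Lemma 3.1(b), applied to $F'$, the remaining $y$ have measure at most $2np\,\beta_{k-1}(N)$. Finally, $2(p+1)+2np\le4np$. ∎

PROOF OF THE THEOREM. Lemma 4.2 bounds the measure of $\mathcal E$. For a basis avoiding $\mathcal E$, Lemmas 3.2 and 4.3 give
$$\beta_k(N+1+M)\le\Gamma\big(e^{-M/(2\kappa)}+5np\,\beta_{k-1}(N)\big).$$
Starting from $\beta_1(1)=0$, we obtain
$$\beta_n(N_0)\le(6np\Gamma)^ne^{-M/(2\kappa)},\qquad N_0=1+(n-1)(M+1).$$
Let $\varepsilon=(\eta h^n/(2^n+4n))^{n+1}$. Since $\log p=O(n\Lambda)$, some $M=O(n^2\kappa\Lambda)$ makes $\beta_n(N_0)\le\varepsilon$. Lemma 3.3, with $\lceil\varepsilon^{-n/(n+1)}\rceil$ shells, gives
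$$\alpha_n(N_0+1)\le(2^n+4n)\varepsilon^{1/(n+1)}=\eta h^n\le\eta|S|.$$
The last assertion of the theorem is a union bound over the basis vectors. ∎

## 5. A descent method for Lipschitz functions

In this section $f:\mathbb R^n\to\mathbb R$ is any locally Lipschitz function. Its Clarke subdifferential $\partial_cf$ is upper semicontinuous, has nonempty compact convex values, and contains the gradient wherever that exists [4]. A point is *Clarke stationary* if $0\in\partial_cf(x)$. Following Goldstein [8], put
$$\partial_\delta f(x)=\operatorname{co}\bigcup_{y\in B(x,\delta)}\partial_cf(y),\qquad g_\delta(x)=\operatorname{dist}(0,\partial_\delta f(x)).$$
The point $x$ is *$(\delta,\varepsilon)$-stationary* if $g_\delta(x)\le\varepsilon$.

On a line parallel to $e_i$, write $y\prec x$ if $f(y)<f(x)$, or if $f(y)=f(x)$ and $y_i<x_i$. This is a total order.

**ALGORITHM 5.1 (Moving to the Worst Improvement).**

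Step 1. *Choose $\ell>0$, integers $m_k\ge2$, and a random point $x^0$ whose law has a density. Set $k=1$.*

Step 2. *Draw $i\in\{1,\dots,n\}$ and $s\in(0,\ell)$ independently and uniformly. Let $J=\{x^{k-1}+te_i:-s<t<\ell-s\}$.*

Step 3. *Draw independent uniform points of $J$ until $m_k$ of them satisfy $y\prec x^{k-1}$.*

Step 4. *Let $x^k$ be the greatest of these $m_k$ points in the order $\prec$. Increase $k$ by one and return to Step 2.*

The values $f(x^k)$ are nonincreasing, and only comparisons of values are used. We show below that Step 3 terminates almost surely. We do not bound the number of comparisons that it makes.

**THEOREM 5.1.** *Let $f$ be locally Lipschitz. Suppose that $m_k\to\infty$ and $s_N:=\sum_{k=1}^N1/m_k\to\infty$. Almost surely, if $(x^k)$ is bounded, then*
$$\frac1{s_N}\sum_{k=1}^N\frac{\mathbf 1_A(x^k)}{m_k}\longrightarrow0$$
*for every compact set $A$ containing no Clarke stationary point. In particular, $(x^k)$ then has a Clarke stationary cluster point $x^*$, and $f(x^k)\downarrow f(x^*)$.*

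**THEOREM 5.2.** *Let $f$ be $L$-Lipschitz and bounded below, and let $\delta>0$ and $0<\varepsilon\le L$. Take $\ell=\delta$ and $m_k=m=\lceil144nL^2/\varepsilon^2\rceil$. Let $x^0$ be uniform on an axis-parallel cube of side $\delta$ on which $f\le\inf f+\Delta$. Then*
$$\mathbb P\Big(\frac1N\sum_{k=1}^Ng_\delta(x^k)>\varepsilon\Big)\le(2N+1)^{n/2}\exp\Big(\frac{24n^{3/2}\Delta}{\delta\varepsilon}-\frac{3N}{2m}\Big).$$
*Thus, with probability at least $0.99$, a $(\delta,\varepsilon)$-stationary point is visited within*
$$O\Big(\frac{n^{5/2}\Delta L^2}{\delta\varepsilon^3}+\frac{n^2L^2}{\varepsilon^2}\log\frac{2nL}\varepsilon\Big)$$
*moves.*

We begin with a single line search. Fix $J$ and $m\ge2$, and put $T(x)=|\{y\in J:y\prec x\}|$. Among $j+1$ independent uniform points of $J$, each is equally likely to be the greatest. Hence $T/\ell$ has $j$th moment $1/(j+1)$ for every $j$. It follows that $T$ carries Lebesgue measure on $J$ to Lebesgue measure on $(0,\ell)$.

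In particular, $T(x)>0$ for almost every $x$. For such $x$, Step 3 terminates almost surely and the next point has density
$$p(x,y)=m\,T(y)^{m-1}T(x)^{-m}\,\mathbf 1_{\{y\prec x\}}.$$
When $T(y)>0$,
$$\int_Jp(x,y)\,dx\le mT(y)^{m-1}\int_{T(y)}^\infty t^{-m}\,dt=\frac m{m-1}.\tag{7}$$

Step 2 is equivalent to drawing $\sigma$ uniformly in $[0,\ell)$, cutting every line parallel to $e_i$ at $x_i\in\sigma+\ell\mathbb Z$, and using the piece that contains the current point. Let $P_{i,\sigma}$ be the corresponding transition operator, and let $P$ be its average over $i$ and $\sigma$. By (7) and Fubini's theorem, every $x^k$ has a density, which is bounded if that of $x^0$ is. Thus the algorithm is almost surely well defined, and $f$ is almost surely differentiable at every iterate.

**LEMMA 5.1.** *Let $u=e^{\mu f}$ with $\mu>0$. Let $W$ be a Lipschitz function on the closure of $J$ which vanishes at both ends and satisfies $W'\le1$ almost everywhere. If $T(x)>0$, then*
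$$\int_Jp(x,y)\Big(u(y)+\frac1mW(y)u'(y)\Big)dy\le u(x).$$

PROOF. Let $H(t)=|\{y\in J:u(y)<t\}|$. For $t\le u(x)$, the next point satisfies $u<t$ with probability $(H(t)/T(x))^m$. Hence
$$u(x)-\int_Jp(x,y)u(y)\,dy=T(x)^{-m}\int_0^{u(x)}H(t)^m\,dt.\tag{8}$$

Put $\Psi(s)=\int_s^{u(x)}H(t)^{m-1}dt$ for $s\le u(x)$, and $\Psi(s)=0$ otherwise. Only countably many level sets of $u$ in $J$ have positive measure, and a Lipschitz function has derivative zero almost everywhere on each of its level sets. Outside the level sets of positive measure, $T(y)=H(u(y))$. Consequently, for almost every $y$,
$$(\Psi\circ u)'(y)=-T(y)^{m-1}\mathbf 1_{\{y\prec x\}}u'(y).$$
Integration by parts and Fubini's theorem give
$$\frac{T(x)^m}m\int_Jp(x,y)Wu'\,dy=\int_JW'\,\Psi(u)\,dy\le\int_J\Psi(u)\,dy=\int_0^{u(x)}H(t)^m\,dt.$$
Together with (8), this proves the lemma. ∎

We next average over the coordinates. This combines the partial derivatives into the derivative along an arbitrary vector field, which the algorithm does not need to know.

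**LEMMA 5.2.** *Let $V:\mathbb R^n\to\mathbb R^n$ have $D$-Lipschitz components and satisfy $\|V\|\le1$. Suppose that $\|\nabla f\|\le L$ almost everywhere on $\{V\ne0\}$. Let $q>0$ and*
$$\mu\ge q(D+2/\ell),\qquad m_k\ge\max\{2qL,\ q^2L^2/n\}\quad\text{for all }k.$$
*Put $\theta=q\langle\nabla f,V\rangle/(4n)-3/2$. If $x^0$ has density $\rho$, then for every Borel set $B$ and every $N$,*
$$\mathbb E\Big[\mathbf 1_B(x^N)\exp\sum_{k=1}^N\frac{\theta(x^k)}{m_k}\Big]\le\Big(\int\rho^2e^{\mu f}\Big)^{1/2}\Big(\int_Be^{-\mu f}\Big)^{1/2}.\tag{9}$$

PROOF. The argument is a Schur test. Fix $m=m_k$, $i$ and $\sigma$, and put $u=e^{\mu f}$. Define
$$\chi(y)=\frac2\ell\operatorname{dist}(y_i,\sigma+\ell\mathbb Z),\qquad X=\frac qm\,\chi\,V_i\,\partial_if .$$
Then $|X|\le1/2$ almost everywhere. Lemma 5.1 applies with $W=(q/\mu)\chi V_i$ and gives $P_{i,\sigma}(u(1+X))\le u$. By the Cauchy–Schwarz inequality, for $\varphi\ge0$,
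$$(P_{i,\sigma}\varphi)^2\le u\,P_{i,\sigma}\Big(\frac{\varphi^2}{u(1+X)}\Big).$$
Divide by $u$, integrate, and use (7) to obtain
$$\int\frac{(P_{i,\sigma}\varphi)^2}u\le\frac m{m-1}\int\frac{\varphi^2}{u(1+X)}.\tag{10}$$

At a fixed point, $\chi$ is uniform on $[0,1]$ as $\sigma$ varies. The averages over $i$ and $\sigma$ therefore satisfy
$$\overline X=\frac{q\langle\nabla f,V\rangle}{2nm},\qquad\overline{X^2}\le\frac{q^2L^2}{3nm^2}\le\frac1{3m}.$$
Since $(1+X)^{-1}\le1-X+2X^2$ and $m/(m-1)\le e^{2/m}$, the average of $\frac m{m-1}(1+X)^{-1}$ is at most $e^{-2\theta/m}$. By (10) and Jensen's inequality,
$$\int\frac{(P\varphi)^2}u\le\int\frac{\varphi^2e^{-2\theta/m}}u.$$

Thus $\psi\mapsto P(e^{\theta/m}\psi)$ is a contraction on $L^2(e^{-\mu f}dx)$. The left side of (9) is the integral against $\rho$ of a product of $N$ such operators applied to $\mathbf 1_B$. The Cauchy–Schwarz inequality now gives (9). ∎

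**LEMMA 5.3.** *For each $\delta>0$ there is a vector field $V_\delta$ with $(2\sqrt n/\delta)$-Lipschitz components such that $\|V_\delta\|\le1$ and $\langle\nabla f,V_\delta\rangle\ge g_\delta$ almost everywhere.*

PROOF. Let $w(y)$ be the element of least norm in $\partial_{\delta/2}f(y)$. It is a Borel function of $y$, since this set-valued map is upper semicontinuous with compact convex values. Put $d(y)=w(y)/\|w(y)\|$, with $d(y)=0$ if $w(y)=0$. Let $V_\delta(x)$ be the average of $d$ over $B(x,\delta/2)$.

For $y$ in this ball,
$$\partial_cf(x)\subset\partial_{\delta/2}f(y)\subset\partial_\delta f(x).$$
So $\langle\nabla f(x),d(y)\rangle\ge\|w(y)\|\ge g_\delta(x)$ wherever the gradient exists.

Let $\omega_j$ be the volume of the unit $j$-ball. Translating $B(x,\delta/2)$ by a distance $t$ produces a symmetric difference of relative volume at most $4t\omega_{n-1}/(\delta\omega_n)\le2\sqrt n\,t/\delta$. This gives the Lipschitz bound. ∎

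PROOF OF THEOREM 5.2. Apply Lemma 5.2 with
$$V=V_\delta,\qquad q=\frac{12n}\varepsilon,\qquad\mu=\frac{48n^{3/2}}{\delta\varepsilon}.$$
Let $B$ be the axis-parallel cube of side $(2N+1)\delta$ concentric with the initial one. Then $x^N\in B$, and the right side of (9) is at most $(2N+1)^{n/2}e^{\mu\Delta/2}$.

We have $\theta\ge3g_\delta/\varepsilon-3/2$. If the average of $g_\delta(x^k)$ exceeds $\varepsilon$, the sum in (9) therefore exceeds $3N/(2m)$. Markov's inequality gives the probability bound. The bound on the number of moves follows because $n\log(2N+1)\le N/m$ for $N\ge Cmn\log(2mn)$. ∎

PROOF OF THEOREM 5.1. By conditioning on the members of a countable partition, we may assume that $x^0$ has a bounded density with bounded support.

Fix a ball $B$ and numbers $\delta,q>0$. Let $V=\phi V_\delta$, where $0\le\phi\le1$ is Lipschitz, has compact support, and equals $1$ on $B$. Choose $D$, $L$ and $\mu$ as in Lemma 5.2. The condition on $m_k$ holds for all $k$ beyond some $k_0$, and $x^{k_0}$ has a bounded density with bounded support. Put
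$$Z_N=\sum_{k_0<k\le N}\frac{\theta(x^k)}{m_k}.$$
Lemma 5.2, started at $k_0$, gives
$$\mathbb P(x^N\in B,\ Z_N>s_N)\le c\,e^{-s_N},$$
with $c$ independent of $N$.

Let $N_j$ be the first index with $s_{N_j}\ge j$. By the Borel–Cantelli lemma, almost surely on the event that all iterates lie in $B$, we have $Z_{N_j}\le s_{N_j}$ for all large $j$. For these $j$,
$$\sum_{k_0<k\le N_j}\frac{g_\delta(x^k)}{m_k}\le\frac{10n}q\,s_{N_j}.$$
The terms are nonnegative and $s_{N_{j+1}}/s_{N_j}\to1$. Let $q$ and the radius of $B$ run through the positive integers. We conclude that almost surely, if the iterates are bounded,
$$\frac1{s_N}\sum_{k=1}^N\frac{g_\delta(x^k)}{m_k}\longrightarrow0\qquad\text{for every rational }\delta>0.\tag{11}$$

Let $A$ be compact and contain no Clarke stationary point. Then $\inf_Ag_\delta>0$ for some rational $\delta$. Otherwise there would be points $y^j\in A$ with $g_{1/j}(y^j)\to0$, and by upper semicontinuity and convexity of $\partial_cf$ any cluster point of these would be Clarke stationary. The first assertion now follows from (11).

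If no cluster point of $(x^k)$ were Clarke stationary, a compact neighbourhood of the set of cluster points would serve as $A$ and would contain all but finitely many iterates. This contradicts the first assertion. Since $f(x^k)$ is nonincreasing, it converges to the value of $f$ at any cluster point. ∎

## References

[1] C. Audet and J. E. Dennis, Jr., "Mesh adaptive direct search algorithms for constrained optimization", *SIAM J. Optim.* **17** (2006) 188–217.

[2] L. Bussolari, P. Contucci, M. Degli Esposti and C. Giardinà, "Energy-decreasing dynamics in mean-field spin models", *J. Phys. A* **36** (2003) 2413–2421.

[3] F. Chorobura and I. Necoara, "Random coordinate descent methods for nonseparable composite optimization", arXiv:2203.14368 (2022).

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis* (Wiley, New York, 1983).

[5] C. D. Dang and G. Lan, "Stochastic block mirror descent methods for nonsmooth and stochastic optimization", *SIAM J. Optim.* **25** (2015) 856–881.

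[6] A. Daniilidis, D. Drusvyatskiy and A. S. Lewis, "Orbits of geometric descent", *Canad. Math. Bull.* **58** (2015) 44–50.

[7] G. Ewald, D. G. Larman and C. A. Rogers, "The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space", *Mathematika* **17** (1970) 1–20.

[8] A. A. Goldstein, "Optimization of Lipschitz continuous functions", *Math. Programming* **13** (1977) 14–22.

[9] D. Greenstein and N. Hallak, "Achieving directional-stationarity from a single random direction step", arXiv:2605.22045 (2026).

[10] G. Kornowski and O. Shamir, "An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization", *J. Mach. Learn. Res.* **25** (2024).

[11] L. H. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality", *Bull. Amer. Math. Soc.* **55** (1949) 961–962.

[12] R. M. Neal, "Slice sampling", *Ann. Statist.* **31** (2003) 705–767.

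[13] A. Palmieri, F. Rinaldi and S. Shashaani, "Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization", arXiv:2607.29408 (2026).

[14] F. Plastria, "Lower subdifferentiable functions and their minimization by cutting planes", *J. Optim. Theory Appl.* **46** (1985) 37–53.

[15] P. Tseng, "Convergence of a block coordinate descent method for nondifferentiable minimization", *J. Optim. Theory Appl.* **109** (2001) 475–494.

[16] J. Warga, "Minimizing certain convex functions", *J. Soc. Indust. Appl. Math.* **11** (1963) 588–593.

[17] H. Xu, A. M. Rubinov and B. M. Glover, "Strict lower subdifferentiability and applications", *J. Austral. Math. Soc. Ser. B* **40** (1999) 379–391.

[18] Z. B. Zabinsky, R. L. Smith, J. F. McDonald, H. E. Romeijn and D. E. Kaufman, "Improving Hit-and-Run for global optimization", *J. Global Optim.* **3** (1993) 171–192.

[19] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions", in *Proceedings of the 37th International Conference on Machine Learning* (2020).
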